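# THE LINEAR CONVERGENCE RATE OF THE GENERALIZED ADMM CAN APPROXIMATE ANY CONTINUOUS FUNCTION OF ITS PARAMETERS BETWEEN (1−α)₊ AND 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (GADMM), with relaxation factor $\alpha\in(0,2)$ and penalty $\beta>0$, converges linearly on solvable convex problems with piecewise linear subdifferentials and constraint matrices of full column rank. We study how the rate of one fixed problem of this class can depend on the parameters. Let $\rho(\alpha,\beta)$ be the asymptotic convergence factor, in the worst case over initial points. Apart from trivial problems, $\max\{1-\alpha,0\}\le\rho\le1$. We prove that, on any compact set of parameters, every continuous function between these two bounds is a uniform limit of such rate functions. The examples have a fixed size, with blocks of twelve and six variables, and a compact set of KKT points that is not a singleton. In particular, a slight over-relaxation can turn a factor near 1 into finite termination from every initial point. It can also turn a factor near 0 into a factor near 1.

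**Key words.** generalized alternating direction method of multipliers, linear convergence rate, lower bound, relaxation factor, piecewise linear multifunction

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

This paper is concerned with the two-block convex program

$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b,\quad x_1\in\mathcal X_1,\ x_2\in\mathcal X_2, \tag{1}$$

in which $f_1,f_2$ are real-valued convex functions and $\mathcal X_1,\mathcal X_2$ are polyhedra. The GADMM of Eckstein and Bertsekas [1] is

$$\left\{\begin{aligned}
x_1^{k+1}&=\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{f_1(x_1)-x_1^\top A_1^\top\lambda^k+\tfrac\beta2\|A_1x_1+A_2x_2^k-b\|^2\Big\},\\
x_2^{k+1}&=\operatorname*{argmin}_{x_2\in\mathcal X_2}\Big\{f_2(x_2)-x_2^\top A_2^\top\lambda^k+\tfrac\beta2\|\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2-b\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha A_1x_1^{k+1}-(1-\alpha)(A_2x_2^k-b)+A_2x_2^{k+1}-b\big),
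\end{aligned}\right. \tag{2}$$

with $\alpha\in(0,2)$ and $\beta>0$. The choice $\alpha=1$ gives the classical ADMM.

Much is known about when the convergence is linear. Han and Yuan [2] obtained a local linear rate for quadratic programs. Yang and Han [3] obtained a global one for the ADMM when $\partial f_1$ and $\partial f_2$ are piecewise linear multifunctions. Peng and Zhang [4] extended both results to the GADMM on the latter class. They treat $\alpha$ as an acceleration factor, and their LASSO experiments converge faster as $\alpha$ grows. Conditions that go beyond piecewise linearity were given by Han, Sun and Zhang [5], Yuan, Zeng and Zhang [6], and Ding, Lu and Yang [7].

The dependence of the rate on $(\alpha,\beta)$ is understood in narrower settings. Nishihara et al. [8] and Giselsson and Boyd [9] proved upper and lower bounds for the worst case over problems with a smooth, strongly convex block. For individual problems, Ghadimi et al. [10] found optimal parameters for certain quadratic programs, and Boley [11] described the final phase under uniqueness and strict complementarity. The work closest to ours is that of Liang, Fadili and Peyré [12]. Under partial smoothness and a nondegeneracy condition, they linearize the iteration at its limit. The resulting factor has the form $\max_\mu|1-\alpha\mu|$, where $\mu$ ranges over finitely many eigenvalues. This expression is convex in $\alpha$, and its distance from 1 at most doubles when $\alpha$ is raised from 1.

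The theorems of [4] need neither strong convexity nor nondegeneracy. This suggests the following question: can they be refined to compare the rates of the same problem at different parameters? One might hope, for example, that the rate is convex in $\alpha$, or unimodal in $\beta$, or that a small over-relaxation can do only small harm.

We show that none of these refinements holds. For every nontrivial problem of the class in [4], the worst-case asymptotic factor satisfies

$$\max\{1-\alpha,0\}\le\rho(\alpha,\beta)\le1 .$$

Our main result, Theorem 5.1, is a converse. On a compact set of parameters, every continuous function between these bounds is approximated uniformly by the rate function of a problem with $x_1\in\mathbb R^{12}$ and $x_2\in\mathbb R^6$. The dimension stays fixed as the accuracy increases, although the number of pieces grows. The examples have non-unique solutions and multipliers.

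The statement is modeled on the theorem of Greenbaum, Pták and Strakoš [13] that any nonincreasing convergence curve is possible for GMRES. The proof is unrelated to theirs and uses three classical ideas. Splitting against a subspace is a proximal point method (Spingarn [14]). Convex-concave functions generate monotone operators (Rockafellar [15]). Projection and reflection methods can terminate finitely in the presence of interior points (Motzkin and Schoenberg [16], Bauschke et al. [17]). To these we add a mechanism that keeps an orbit slow only if it follows a prescribed cycle of rays. Such a cycle can be followed only when the parameters are close to one prescribed pair.

Section 2 contains the definitions. Section 3 proves the lower bound and introduces a family of problems assembled from six-dimensional blocks. Section 4 constructs a block that prescribes the rate near one pair of parameters, and section 5 combines such blocks. Sections 6 and 7 give examples and conclusions.

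## 2. Preliminaries

### 2.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the 1-norm of a vector or the modulus of a number, and $t_+=\max\{t,0\}$. Inequalities between vectors and positive parts of vectors are componentwise. The notation $O(\theta^k)$ with $\theta=0$ means "zero for all large $k$". A multifunction is *piecewise linear* if its graph is a finite union of polyhedra.

Problem (1) is *admissible* if $\partial f_1,\partial f_2$ are piecewise linear, $A_1,A_2$ have full column rank, and a KKT point exists. This is the setting of [4, Theorem 5.1]. Put $v=(x_2,\lambda)$, and let $\Omega^*$ be the closed set formed by the $v$-components of the KKT points.

**Lemma 2.1** ([1]; [4, Theorem 3.2]). *For an admissible problem, $\alpha\in(0,2)$ and $\beta>0$, every sequence generated by (2) converges to a KKT point.*

The rate of a run and the rate function of the problem are

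$$\rho(\alpha,\beta;v^0)=\limsup_{k\to\infty}\operatorname{dist}(v^k,\Omega^*)^{1/k},\qquad \rho(\alpha,\beta)=\sup_{v^0}\rho(\alpha,\beta;v^0).$$

They do not depend on the norm, and they are at most 1 by Lemma 2.1. A run *terminates finitely* if $v^k\in\Omega^*$ for all large $k$.

The optimality condition for $x_2^k$ shows that, for $k\ge1$, the point $v^k$ belongs to

$$\mathcal G=\{(x_2,\lambda):\ x_2\in\mathcal X_2,\ A_2^\top\lambda\in\partial f_2(x_2)+N_{\mathcal X_2}(x_2)\},$$

where $N_{\mathcal X_2}$ is the normal cone. We call the problem *trivial* if $\mathcal G=\Omega^*$. In that case every run is finished after one step, whatever the parameters.

### 2.2. Blocks

A *ridge spline* is a finite linear combination of functions $u\mapsto(c^\top u)_+^2$. Every quadratic form is a ridge spline. The gradient of a ridge spline is Lipschitz, piecewise linear and positively homogeneous. Let

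$$J=\operatorname{diag}(1,1,-1,-1,-1,1),\qquad D=D_\beta=\operatorname{diag}(d_1,\dots,d_6),\quad d_i=\beta^{-J_{ii}}.$$

The indices $1,2,6$ are called primal and the indices $3,4,5$ dual. The subscripts $\mathrm p$ and $\mathrm d$ select the corresponding parts of a vector.

A *block* is a strongly monotone map $F=J\nabla L$, where $L$ is a ridge spline on $\mathbb R^6$. The function $L$ is then strongly convex in $u_{\rm p}$ and strongly concave in $u_{\rm d}$. We also use the converse fact that $J\nabla L$ is monotone whenever $L$ is differentiable, convex in $u_{\rm p}$ and concave in $u_{\rm d}$ [15].

**Definition 2.1.** Let $F$ be a block, and fix $(\alpha,\beta)$ and $\gamma>0$.

(i) A sequence $u^k\in\mathbb R^6_+$ is a *$\gamma$-tail* of $F$ if there are a set $\mathcal I\subseteq\{1,\dots,6\}$ and numbers $z_i^k\ge0$ $(i\in\mathcal I)$ and $e_k\ge0$ such that, for all $k$,

$$z_i^{k+1}=z_i^k-\alpha d_iu_i^k,\qquad z_i^k\le d_iu_i^k+F_i(u^k)\ \text{ with equality if }u_i^k>0\qquad(i\in\mathcal I), \tag{3}$$

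$$u_i^k\le e_k\quad(i\notin\mathcal I),\qquad e_{k+1}\le(1-\alpha+\gamma)e_k . \tag{4}$$

(ii) A sequence $u^k>0$ is a *positive orbit starting at $z^0$* if the vectors $z^k=Du^k+F(u^k)$ are positive and satisfy $z^{k+1}=z^k-\alpha Du^k$.

Tails will give upper bounds on the rate, and positive orbits will give lower bounds.

## 3. A lower bound and a family of problems

**Theorem 3.1.** *For an admissible problem, $\rho(\alpha,\beta;v^0)\ge(1-\alpha)_+$ for every $v^0\in\mathcal G\setminus\Omega^*$.*

*Proof.* Put $\sigma^k=\lambda^k+\beta A_2x_2^k$ and $g^k=\beta(A_1x_1^{k+1}+A_2x_2^k-b)$. The last line of (2) reads

$$\sigma^{k+1}=\sigma^k-\alpha g^k . \tag{5}$$

Take a KKT point, with corresponding value $\sigma^*$, and set $p=\lambda^k-\lambda^*$ and $q=\beta A_2(x_2^k-x_2^*)$. Since $v^k\in\mathcal G$, monotonicity gives $p^\top q\ge0$. The optimality condition for $x_1^{k+1}$ similarly gives $(p-g^k)^\top(g^k-q)\ge0$. Adding the two inequalities, we get

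$$\|g^k\|^2\le(\sigma^k-\sigma^*)^\top g^k . \tag{6}$$

Hence $\|g^k\|\le\operatorname{dist}(\sigma^k,\Sigma^*)$, where $\Sigma^*$ is the set of all such $\sigma^*$. By (5),

$$\operatorname{dist}(\sigma^{k+1},\Sigma^*)\ge(1-\alpha)\operatorname{dist}(\sigma^k,\Sigma^*).$$

Finally, $\|p\|^2+\|q\|^2\le\|\sigma^k-\sigma^*\|^2\le2\|p\|^2+2\|q\|^2$, and $A_2$ is injective. So $\operatorname{dist}(\sigma^k,\Sigma^*)$ and $\operatorname{dist}(v^k,\Omega^*)$ agree up to constant factors. ∎

We now build one problem from blocks $F^j=J\nabla L^j$, $j=1,\dots,2N$, where $N\ge3$. Each block is attached to an edge of the regular polygon

$$Q=\{t\in\mathbb R^2:\ n_j^\top t\le1\ \text{ for all }j\},\qquad n_j=(\cos(j\pi/N),\sin(j\pi/N)).$$

For an array $U=(u_{ij})\in\mathbb R^{6\times2N}$ with columns $u_{\cdot j}$, let

$$L(U)=\sum_jL^j(u_{\cdot j}),\qquad \mathbf F(U)=(F^j(u_{\cdot j}))_j,\qquad (BU)_i=\sum_ju_{ij}n_j\in\mathbb R^2 .$$

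Arrays are treated as vectors. Both $B$ and $D$ act row by row, so $B$ also acts on $U_{\rm p}$ and $U_{\rm d}$ separately. For $x_{\rm p},x_{\rm d}\in\mathbb R^6$ define

$$f(x_{\rm p},x_{\rm d})=\min_{U_{\rm d}\ge0,\ BU_{\rm d}=x_{\rm d}}\ \max_{U_{\rm p}\ge0}\ \big\{x_{\rm p}^\top BU_{\rm p}-\mathbf 1^\top U_{\rm p}+\mathbf 1^\top U_{\rm d}-L(U)\big\}, \tag{7}$$

and consider

$$\min\ f(x_1)\quad\text{s.t.}\quad x_1-(x_2,0)=0,\qquad x_1\in\mathbb R^{12},\ x_2\in\mathbb R^6 . \tag{8}$$

This is (1) with $f_2=0$. Here $\mathcal G=\{v:\lambda_{\rm p}=0\}$. We identify a point of $\mathcal G$ with the vector $t=(t_1,\dots,t_6)\in(\mathbb R^2)^6$ given by $t_{\rm p}=x_2$ and $t_{\rm d}=\lambda_{\rm d}$. Let $\mathcal N(U)$ be the normal cone of the nonnegative orthant at $U$.

**Lemma 3.1.** *Problem (8) is admissible and nontrivial, and $\Omega^*=Q^6$. On $\mathcal G$, scheme (2) is*

$$t^{k+1}=t^k-\alpha DBU^k, \tag{9}$$

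*where $U^k\ge0$ is the unique solution of the variational inequality*

$$B^\top(t^k-DBU^k)-\mathbf 1-\mathbf F(U^k)\in\mathcal N(U^k). \tag{10}$$

*Proof.* By strong concavity, the inner maximum in (7) is attained at a unique point, which is locally bounded as a function of $(x_{\rm p},U_{\rm d})$. The value of this maximum is convex in $(x_{\rm p},U_{\rm d})$ and strongly convex in $U_{\rm d}$. By Danskin's theorem its gradient is $(BU_{\rm p},\mathbf 1-\nabla_{\rm d}L(U))$. The vectors $n_j$ positively span $\mathbb R^2$, so the outer minimum is feasible and attained. Thus $f$ is finite and convex.

The optimality conditions of the two problems in (7) show that $(\zeta_{\rm p},\zeta_{\rm d})\in\partial f(x_{\rm p},x_{\rm d})$ if and only if some $U\ge0$ satisfies

$$BU_{\rm p}=\zeta_{\rm p},\qquad BU_{\rm d}=x_{\rm d},\qquad B^\top(x_{\rm p},\zeta_{\rm d})-\mathbf 1-\mathbf F(U)\in\mathcal N(U). \tag{11}$$

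The graph of $\partial f$ is therefore a linear image of a finite union of polyhedra, and $\partial f$ is piecewise linear.

The KKT condition is $(0,t_{\rm d})\in\partial f(t_{\rm p},0)$. In (11) it gives $BU=0$. Multiplying the inclusion by $U$ then yields $\mathbf 1^\top U+U^\top\mathbf F(U)=0$, so $U=0$. The KKT condition is thus equivalent to $B^\top t\le\mathbf 1$, that is, to $t\in Q^6$.

For $x_1^{k+1}=(x_{\rm p},x_{\rm d})$, the first line of (2) says that

$$\big(\beta(t_{\rm p}^k-x_{\rm p}),\ t_{\rm d}^k-\beta x_{\rm d}\big)\in\partial f(x_{\rm p},x_{\rm d}).$$

Then (11) gives $(x_{\rm p},\zeta_{\rm d})=t^k-DBU$, which proves (10). The solution is unique because $B^\top DB+\mathbf F$ is strongly monotone. Since $\sigma^k=(-\beta t^k_{\rm p},t^k_{\rm d})$ and $g^k=(-BU_{\rm p},\beta BU_{\rm d})$, identity (5) gives (9). ∎

Fix $\gamma>0$ and $\bar d\ge1$. We call $j$ a *separator* if $F^j=(\gamma/\bar d)I$. Separators allow the other blocks to be analyzed one at a time.

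**Lemma 3.2.** *Suppose that every even $j$ is a separator and that $1/\bar d\le\beta\le\bar d$.*

(i) *Every run satisfies $\rho(\alpha,\beta;v^0)=\limsup_k|U^k|^{1/k}$. It terminates finitely if $U^k=0$ for all large $k$.*

(ii) *If $j$ is a separator, then $|u^k_{\cdot j}|=O((1-\alpha+\gamma)_+^k)$. Otherwise $(u^k_{\cdot j})_k$ is a $\gamma$-tail of $F^j$ after finitely many terms are removed.*

(iii) *Suppose that every point of a nonempty open cone starts a positive orbit of $F^j$. Then $(u^k_{\cdot j})_k$ is one of these orbits for all $v^0$ in a nonempty relatively open subset of $\mathcal G$.*

*Proof.* (i) By Lemmas 2.1 and 3.1, $t^k\to t^\infty\in Q^6$. Put $z_{ij}^k=n_j^\top t_i^k-1$. Multiplying (10) by $U^k$ and using strong monotonicity gives $\|U^k\|\le C\|(z^k)_+\|$. Together with (9), this yields

$$c|U^k|\le\operatorname{dist}(t^k,Q^6)\le C\sum_{l\ge k}|U^l|$$

for some $c,C>0$. This proves (i) and shows that $U^k\to0$.

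(ii) Call the pair $(i,j)$ active if $n_j^\top t_i^\infty=1$. Put $w_{ij}^k=d_in_j^\top(BU^k)_i$. Then (9) and (10) say that

$$z_{ij}^{k+1}=z_{ij}^k-\alpha w_{ij}^k,\qquad z_{ij}^k\le w_{ij}^k+F_i^j(u^k_{\cdot j})\ \text{ with equality if }u_{ij}^k>0 . \tag{12}$$

For an inactive pair, the left side of the inequality has a negative limit and the right side tends to zero. So $u_{ij}^k=0$ for large $k$, and we consider only such $k$.

For each $i$ at most two edges are active, and two active edges are adjacent. Adjacent normals have inner product at least $1/2$. For an active pair we therefore have

$$w_{ij}^k\ge d_iu_{ij}^k,\qquad w_{ij}^k\ge\tfrac12d_i\sum_lu_{il}^k .$$

It follows that $z_{ij}^k$ decreases to zero and that $0\le\alpha w_{ij}^k\le z_{ij}^k$. If $j$ is also a separator, (12) gives

$$z_{ij}^{k+1}\le(1-\alpha)z_{ij}^k+\alpha(\gamma/\bar d)u_{ij}^k\le(1-\alpha+\gamma)z_{ij}^k .$$

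Let $e_k$ be $2\bar d/\alpha$ times the sum of $z^k_{ij}$ over the active pairs in which $j$ is a separator. Then $0\le e_{k+1}\le(1-\alpha+\gamma)e_k$. Moreover, $e_k$ bounds all entries of each row of $U^k$ that has an active separator. This proves the assertion for separators.

For any other $j$, let $\mathcal I$ be the set of rows in which $j$ is the only active edge. For $i\in\mathcal I$ we have $w_{ij}^k=d_iu^k_{ij}$, so (12) becomes (3). For $i\notin\mathcal I$, either $(i,j)$ is inactive or row $i$ has an active separator. In both cases $u_{ij}^k\le e_k$.

(iii) Take a small $z^0$ in the cone, with positive orbit $u^k$, and small vectors $\phi_i\perp n_j$. Set $t_i^k=(1+z_i^k)n_j+\phi_i$. Let $U^k$ have $j$th column $u^k$ and all other columns zero. Then (9) holds, and so does column $j$ of (10).

Since $0<\alpha Du^k\le z^k\le z^0$, all the points $t_i^k-d_iu_i^kn_j$ are close to $n_j$. They satisfy the other inequalities defining $Q$ strictly, so the other columns of (10) hold too. The points $t^0$ obtained in this way form a nonempty open set. ∎

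## 4. Prescribing the rate locally

Throughout this section, $\mathcal P\subset(0,2)\times(0,\infty)$ is compact, $(\alpha_0,\beta_0)\in\mathcal P$, $\gamma>0$, and

$$(1-\alpha_0)_++5\gamma<r_0<1 . \tag{13}$$

Until Theorem 4.1 we assume $\beta_0=1$. Choose $\bar d\ge1$ such that $1/\bar d\le\beta\le\bar d$ on $\mathcal P$. Put $a=\alpha_0/(1-r_0)$, so that $a>\max\{1,\alpha_0\}$. Fix $\delta>0$ and then $a'$ with

$$2\delta\bar d\le\gamma,\qquad\delta\bar d^{\,2}<a-1,\qquad\max\{1+\delta,\alpha_0\}<a'<a . \tag{14}$$

Set $\Lambda=a-1-\delta$ and $\Lambda'=a'-1-\delta$. Then $0<\Lambda'<\Lambda$.

The block will have variables $u=(y,h)\in\mathbb R^4\times\mathbb R^2$. At the parameters $(\alpha_0,1)$, the vector $y$ can run through a cycle of rays while shrinking by the factor $r_0$. The two variables $h$ act as guards: the curvature that slows $y$ is present only when they are positive. A departure from the cycle drives the guards to zero.

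### 4.1. Construction of the block

On $\mathbb R^4$ we use the coordinates

$$s_1=y_1+y_2,\qquad s_2=y_3+y_4,\qquad w=(y_1-y_2)+\mathrm i(y_3-y_4).$$

With $J_0=\operatorname{diag}(1,1,-1,-1)$, we have $y^\top J_0y'=\frac12(s_1s_1'-s_2s_2'+\operatorname{Re}(ww'))$.

For an integer $m\ge3$, let $\omega=2\pi/m$ and define

$$R(s_1,s_2,w)=r_0(s_1,s_2,e^{\mathrm i\omega}w),\qquad W=\alpha_0(I-R)^{-1}.$$

The map $W$ multiplies $s_1,s_2$ by $a$ and multiplies $w$ by $\hat a=\alpha_0/(1-r_0e^{\mathrm i\omega})$. Note that $|\hat a|<a$, and that $J_0R$ and $J_0W$ are symmetric.

For $j$ modulo $m$, let $\xi_j$ be the vector with $(s_1,s_2,w)=(1,1,\frac12e^{\mathrm ij\omega})$. Its four entries lie in $[\frac14,\frac34]$. Put

$$\Gamma=\bigcup_j\mathbb R_+\xi_j,\qquad Y_j=W\xi_j,\qquad c_j^\top y=\operatorname{Re}(e^{-\mathrm ij\omega}w)-\tfrac12\cos(\omega/2)\,s_1 .$$

Then $c_j^\top\xi_j=\kappa:=\frac12(1-\cos(\omega/2))>0$, whereas $c_j^\top\xi_l<0$ for $l\ne j$.

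**Lemma 4.1.** *There are an integer $m$ and a ridge spline $\Phi$ on $\mathbb R^4$ such that $G=J_0\nabla\Phi$ is $(\delta/2)$-Lipschitz and the maps $P=aI+G$ and $S=I-\alpha_0P^{-1}$ have the following properties.*

(i) *$P=W$ on $\Gamma$. For all $j$, $Y_j>0$ and $S(Y_j)=r_0Y_{j+1}$.*

(ii) *There are $\eta\in(0,1)$ and a linear form $\varphi$ with $\varphi(Y_0)=1$ such that, for $Y$ near $Y_0$,*

$$S^m(Y)=r_0^m\big((1-\eta)Y+\eta\varphi(Y)Y_0\big).$$

*Proof.* As $m\to\infty$, we have $W\to aI$. Fix $m$ so large that $\|W-aI\|\le\delta/4$, all $Y_j$ are positive, and

$$Y_0^\top J_0RY_0=\tfrac{r_0}8\operatorname{Re}(e^{\mathrm i\omega}\hat a^2)\ne0 .$$

For small $\eta>0$ define

$$\varphi(Y)=\frac{Y_0^\top J_0RY}{Y_0^\top J_0RY_0},\qquad R_\eta Y=R\big((1-\eta)Y+\eta\varphi(Y)Y_0\big),\qquad W_\eta=\alpha_0(I-R_\eta)^{-1}.$$

The matrix $J_0R_\eta$ is symmetric, and hence so is $J_0W_\eta$. Since $R_\eta Y_0=RY_0$, we have $W_\eta\xi_0=Y_0$.

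The vectors $c$ with $c^\top\xi_0>0$ and $c^\top\xi_j<0$ for $j\ne0$ form an open set, which contains $c_0$. The corresponding matrices $cc^\top$ therefore span the symmetric matrices. Choose a basis $g_lg_l^\top$ among them, and write

$$J_0(W_\eta-W)=\sum_l\mu_l(\eta)g_lg_l^\top .$$

Then $\mu_l(\eta)\to0$ as $\eta\to0$. Let

$$\Phi(y)=\tfrac12y^\top J_0(W-aI)y+\tfrac12\sum_l\mu_l(\eta)(g_l^\top y)_+^2,$$

with $\eta$ so small that $G$ is $(\delta/2)$-Lipschitz. Since $\delta/2<a$, the map $P$ is a bi-Lipschitz bijection.

Near $\xi_0$ we have $P=W_\eta$, and near the other $\xi_j$ we have $P=W$. Consequently $S=R_\eta$ near $Y_0$, and $S=R$ near the positive multiples of the other $Y_j$. Both assertions now follow from $RY_j=r_0Y_{j+1}$ and $R^m=r_0^mI$. ∎

**Lemma 4.2.** *There is a finite sum $\Delta(y)=\sum_l\kappa_l(b_l^\top y)_+$ that is nonnegative on $\mathbb R^4$ and vanishes exactly on $\Gamma$.*

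*Proof.* Let $\mathcal K$ be the convex cone generated by the $\xi_j$, and put

$$\Delta_0(y)=\kappa s_1-\sum_j(c_j^\top y)_+ .$$

On $\mathcal K$ we have $s_1=s_2\ge2|w|$. There, $c_j^\top y>0$ forces the argument of $w$ to be at distance less than $\omega/2$ from $j\omega$. So at most one term of the sum is positive. Also $c_j^\top y\le\kappa s_1$ on $\mathcal K$, with equality exactly when $y=s_1\xi_j$. Hence $\Delta_0\ge0$ on $\mathcal K$, and its zero set in $\mathcal K$ is $\Gamma$.

Write $\mathcal K=\{y:p_l^\top y\le0\text{ for all }l\}$ with finitely many $p_l$. Hoffman's bound [18] states that $\operatorname{dist}(y,\mathcal K)$ is at most a constant times $\sum_l(p_l^\top y)_+$. Since $\Delta_0$ is Lipschitz, there is $C\ge0$ with $\Delta_0(y)\ge-C\sum_l(p_l^\top y)_+$ for all $y$. Take

$$\Delta=\Delta_0+(C+1)\sum_l(p_l^\top y)_+ .$$

It has the required form because $s_1=(s_1)_+-(-s_1)_+$. ∎

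We now fix $m$, $\Phi$ and $\Delta$. Two parameters remain: a large $M$ and a small $\tau\in(0,M^{-2}]$. For a scalar $h$, define

$$\Psi(y,h)=\tfrac12\sum_l\kappa_l(b_l^\top y+h)_+^2,$$

so that $\partial_h\Psi(y,0)=\Delta(y)$. With $s=y_1+y_2$, define also

$$\psi(y_1,y_2,h)=\frac\Lambda2\sum_{i=1}^2\big[y_i^2-(y_i-h/\tau)_+^2\big]-\frac{\Lambda'}2\big[h^2-(h-2\tau s)_+^2\big]-(\Lambda-\Lambda')\tau sh .$$

The derivative of $x^2-(x-c)_+^2$ with respect to $x$ is $2\min\{x,c\}$, which is nondecreasing. Hence $\psi$ is convex in $(y_1,y_2)$ and concave in $h$. Let

$$L(u)=\tfrac\delta2u^\top Ju+\Phi(y)+\psi(y_1,y_2,h_1)-\psi(y_3,y_4,h_2)+M\tau\big(\Psi(y,h_1)-\Psi(y,h_2)\big). \tag{15}$$

Then $F=J\nabla L$ is the sum of $\delta I$, a monotone map, and a map with Lipschitz constant at most $\delta/2+C/M$. So $F$ is a block when $M$ is large. Here and in Lemma 4.3, constants denoted by $C$ do not depend on $M$, $\tau$, the pair $(\alpha,\beta)\in\mathcal P$, or the tail.

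It is convenient to measure the guards in units of $\tau$. Divide $u_i$, $z_i$ and $F_i$ by $\tau$ for $i=5,6$. We keep the names $u=(y,h)$ and $z$ for the new variables and call the new map $\widehat F$. The relations in Definition 2.1 keep their form once $e_k$ is multiplied by a constant, and exponential rates are unchanged.

Put $\nu(1)=\nu(2)=1$ and $\nu(3)=\nu(4)=2$. Differentiating (15) gives, for $i\le4$ and $\nu=1,2$,

$$\widehat F_i(u)=\delta y_i+G_i(y)+\Lambda\min\{y_i,h_{\nu(i)}\}+E_i(u), \tag{16}$$

$$\begin{aligned}\widehat F_{4+\nu}(u)={}&\delta h_\nu+\Lambda'\min\{h_\nu,2s_\nu\}+(\Lambda-\Lambda')s_\nu\\&-M\Delta(y)-\frac\Lambda{\tau^2}\sum_{i:\,\nu(i)=\nu}(y_i-h_\nu)_++E_{4+\nu}(u),\end{aligned} \tag{17}$$

where

$$\begin{aligned}E_i={}&-2\Lambda'\tau^2(h_{\nu(i)}-2s_{\nu(i)})_+-(\Lambda-\Lambda')\tau^2h_{\nu(i)}+J_{ii}M\tau\big(\partial_{y_i}\Psi(y,\tau h_1)-\partial_{y_i}\Psi(y,\tau h_2)\big),\\
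E_{4+\nu}={}&-M\big(\partial_h\Psi(y,\tau h_\nu)-\partial_h\Psi(y,0)\big).\end{aligned}$$

In particular, $E$ is continuous and

$$|E(u)|\le CM\tau|h|\le C|h|/M\qquad(u\ge0). \tag{18}$$

### 4.2. Rates of the block

**Lemma 4.3.** *For all sufficiently large $M$, all $\tau\in(0,M^{-2}]$ and all $(\alpha,\beta)\in\mathcal P$, every $\gamma$-tail of $F$ satisfies at least one of the following:*

(a) $|u^k|=O((1-\alpha+3\gamma)_+^k)$;

(b) *$|\alpha-\alpha_0|<\gamma$, $|\beta-1|<\gamma$ and $|u^k|=O((r_0+\gamma)^k)$.*

*Proof.* We work in the scaled variables. After multiplying $e_k$ by a constant, we may assume that

$$\sum_{i\notin\mathcal I}u_i^k\le e_k/M . \tag{19}$$

From (3) and $z_i^{k+1}\ge0$ we obtain

$$\alpha u_i^k\le\bar dz_i^k,\qquad z_i^{k+1}\le(1-\alpha)z_i^k+\alpha\widehat F_i(u^k)\qquad(i\in\mathcal I). \tag{20}$$

*Step 1: tails without a guard.* Suppose that $5,6\notin\mathcal I$, and let $X_k=e_k+\sum_{i\in\mathcal I}z_i^k$. Since $|G(y)|\le\delta|y|$, formulas (16) and (18) give

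$$\sum_{i\in\mathcal I}\widehat F_i(u^k)\le2\delta|y^k|+C|h^k| .$$

Combining this with (4), (14), (19) and (20), we get $X_{k+1}\le(1-\alpha+\gamma+C/M)X_k$. As $|u^k|\le CX_k$, alternative (a) holds for large $M$.

*Step 2: an inequality for the guards.* From now on $\mathcal I$ contains 5 or 6. Put

$$H_k=e_k+\sum_{i\in\mathcal I\cap\{5,6\}}z_i^k,\qquad V_k=\Delta(y^k)+\sum_{i\le4:\ 4+\nu(i)\in\mathcal I}(y_i^k-h^k_{\nu(i)})_+ .$$

For $M\ge2$, inequalities (19) and (20) give $\alpha|h^k|\le\bar dH_k$. For large $M$ we have $\Lambda/\tau^2\ge M$, so (17) and (18) give

$$\sum_{i\in\mathcal I\cap\{5,6\}}\widehat F_i(u^k)\le(\delta+C/M)|h^k|+2\Lambda|y^k|-MV_k .$$

Using (4), (14) and (20), we conclude that, for large $M$,

$$0\le H_{k+1}\le(1-\alpha+2\gamma)H_k+4\Lambda|y^k|-\alpha MV_k . \tag{21}$$

Let $K=4\Lambda/\gamma$, and call an index $k$ *low* if $H_k<K|y^k|$. If no index is low, then $H_{k+1}\le(1-\alpha+3\gamma)H_k$ and $|u^k|\le CH_k$ for all $k$. In that case (a) holds.

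*Step 3: a low index determines the parameters.* We claim that, for large $M$, every low index $k$ satisfies

$$|\alpha-\alpha_0|<\gamma,\qquad|\beta-1|<\gamma,\qquad r_0-\gamma<\frac{|y^{k+1}|}{|y^k|}<r_0+\gamma . \tag{22}$$

Suppose not. Then there is a sequence of counterexamples with $M\to\infty$, each with its own $\tau$, $(\alpha,\beta)$, tail and low index $k$. By homogeneity we may normalize them so that $|y^k|=1$.

Now $H_k<K$, and $H_{k+1}$ is bounded by (21). Thus $h^k,h^{k+1},e_k,e_{k+1}$ are bounded. By (19), the coordinates outside $\mathcal I$ tend to zero at both times. For $i\in\mathcal I$ with $i\le4$, formulas (3) and (16) bound $z_i^k$, and $\alpha y_i^{k+1}\le\bar dz_i^{k+1}\le\bar dz_i^k$. So $y^{k+1}$ is bounded. Applying (21) at $k$ and at $k+1$ now shows that $V_k\to0$ and $V_{k+1}\to0$.

Pass to a subsequence on which $\mathcal I$ is constant, $y^k\to y$, $y^{k+1}\to y'$, and the parameters converge. We denote their limit again by $(\alpha,\beta)\in\mathcal P$. By Lemma 4.2, there are $j,l$ and $\varrho\ge0$ such that

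$$y=\tfrac12\xi_j,\qquad y'=\tfrac\varrho2\xi_l .$$

In particular $y>0$, so $\{1,2,3,4\}\subseteq\mathcal I$.

Let $\chi_\nu=1$ if $4+\nu\in\mathcal I$, and $\chi_\nu=0$ otherwise. At the two times, the minimum in (16) tends to $\chi_{\nu(i)}y_i$ and to $\chi_{\nu(i)}y_i'$, respectively. This follows from $V_k,V_{k+1}\to0$ if $\chi_{\nu(i)}=1$, and from (19) otherwise. Define

$$P_i^*(y)=(d_i+\delta+\Lambda\chi_{\nu(i)})y_i+G_i(y).$$

Since $y>0$, equality eventually holds in (3) at time $k$, and $z_i^k\to P_i^*(y)$. If $y'\ne0$, then $y'>0$, and likewise $z_i^{k+1}\to P_i^*(y')$. If $y'=0$, the same limit follows from $z_i^{k+1}\ge0$ and the inequality in (3). Therefore

$$P_i^*(y')=P_i^*(y)-\alpha d_iy_i\qquad(i\le4). \tag{23}$$

On $\Gamma$ we have $G=W-aI$, whose $s_1$- and $s_2$-components vanish. These two components of (23) give

$$(1-\varrho)\big(1+\beta(\delta+\Lambda\chi_1)\big)=\alpha=(1-\varrho)\big(1+\beta^{-1}(\delta+\Lambda\chi_2)\big).$$

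Hence $\beta^2=(\delta+\Lambda\chi_2)/(\delta+\Lambda\chi_1)$. If $\chi_1\ne\chi_2$, then $\beta^2$ or $\beta^{-2}$ equals $(a-1)/\delta>\bar d^{\,2}$, which is impossible. At least one $\chi_\nu$ equals 1, so

$$\chi_1=\chi_2=1,\qquad\beta=1,\qquad\varrho=1-\alpha/a .$$

It follows that $P^*=W$ on $\Gamma$. Taking moduli in the $w$-component of (23) gives $\varrho=|1-\alpha/\hat a|$. Thus $\alpha$ is a root of the real polynomial

$$x\mapsto|1-x/\hat a|^2-(1-x/a)^2 .$$

This polynomial has degree two because $|\hat a|<a$, and its roots are $0$ and $\alpha_0$. So $\alpha=\alpha_0$ and $\varrho=r_0$. This contradicts the failure of (22) along the sequence, and proves the claim.

*Step 4: low indices persist.* If $k$ is low, then (21), (22) and (13) give

$$H_{k+1}\le\big((1-\alpha)_++3\gamma\big)K|y^k|<(r_0-\gamma)K|y^k|<K|y^{k+1}| .$$

So all later indices are low. Then (22) gives $|y^k|=O((r_0+\gamma)^k)$, and $|h^k|\le CH_k\le CK|y^k|$ for large $k$. This proves (b). ∎

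**Lemma 4.4.** *Fix a sufficiently large $M$. There are $\tau\in(0,M^{-2}]$, a neighborhood $\mathcal O$ of $(\alpha_0,1)$, and a nonempty open cone with the following property. For $(\alpha,\beta)\in\mathcal O$, every point of the cone starts a positive orbit of $F$ with $\limsup_k|u^k|^{1/k}\ge r_0-\gamma$.*

*Proof.* We again use the scaled variables. The open cone

$$\mathcal U=\{(y,h):\ 0<y_i<h_{\nu(i)}<2s_{\nu(i)}\ \text{ for }i\le4\}$$

contains the points $(\xi_j,1,1)$. On $\mathcal U$, formulas (16) and (17) give $I+\widehat F=\bar P+E$, where

$$\bar P(y,h)=\Big(P(y),\ \big(a'h_\nu+(a-a')s_\nu-M\Delta(y)\big)_{\nu=1,2}\Big).$$

The map $\bar P$ is a positively homogeneous bi-Lipschitz bijection of $\mathbb R^6$, and it does not depend on $\tau$.

We first study the limiting iteration $\bar T=I-\alpha_0\bar P^{-1}$. For $z=(Y,Z)\in\mathbb R^4\times\mathbb R^2$, it has the form

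$$\bar T(Y,Z)=\big(S(Y),\ r'Z+\Theta(Y)\big),\qquad r'=1-\alpha_0/a'\in(0,r_0),$$

with $\Theta$ Lipschitz. The positive vectors $\bar z_j=\bar P(\xi_j,1,1)=(Y_j,a,a)$ satisfy $\bar T\bar z_j=r_0\bar z_{j+1}$.

Write $\varphi(z)=\varphi(Y)$. By Lemma 4.1(ii), near $\bar z_0$ the map $r_0^{-m}\bar T^m$ preserves the hyperplane $\{\varphi=1\}$. In this hyperplane it sends a deviation $(\tilde Y,\tilde Z)$ from $\bar z_0$ to

$$\big((1-\eta)\tilde Y,\ (r'/r_0)^m\tilde Z+O(\|\tilde Y\|)\big).$$

For small $c>0$, it therefore shrinks the norm $\|\tilde Y\|+c\|\tilde Z\|$ by a fixed factor less than 1. Let $\mathcal B$ be a small closed ball about $\bar z_0$ in the hyperplane, for this norm. Then $r_0^{-m}\bar T^m\mathcal B$ lies in a strictly smaller concentric ball. We take $\mathcal B$ so small that $\bigcup_{j=0}^m\bar T^j\mathcal B$ lies in the open set $\bar P(\mathcal U)\cap\{z>0\}$. Let $\mathcal S$ be a compact neighborhood of this union inside that set.

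The map $D+\widehat F$ is bijective, because it is conjugate to the continuous strongly monotone map $D+F$. The true iteration is

$$T=I-\alpha D(D+\widehat F)^{-1}.$$

Let $(\tau,\alpha,\beta)\to(0,\alpha_0,1)$. By (18), $(D-I)u+E(u)\to0$ uniformly on compact subsets of $\mathcal U$. Fix any radius so small that the closed balls of that radius about the points of $\bar P^{-1}(\mathcal S)$ lie in $\mathcal U$. Eventually, for every $z\in\mathcal S$, the continuous map

$$u\mapsto\bar P^{-1}\big(z-(D-I)u-E(u)\big)$$

sends the ball about $\bar P^{-1}(z)$ into itself. By Brouwer's theorem it has a fixed point there, and this point is $(D+\widehat F)^{-1}(z)$. Hence $(D+\widehat F)^{-1}\to\bar P^{-1}$ uniformly on $\mathcal S$. Consequently $T^j\to\bar T^j$ uniformly on $\mathcal B$ for $j\le m$.

We can therefore fix $\tau$ and $\mathcal O$ such that, for $(\alpha,\beta)\in\mathcal O$, $z\in\mathcal B$ and $0\le j\le m$,

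$$T^jz>0,\qquad(D+\widehat F)^{-1}T^jz>0,\qquad\varphi(T^mz)\ge(r_0-\gamma)^m,\qquad\frac{T^mz}{\varphi(T^mz)}\in\mathcal B .$$

By homogeneity, every positive multiple $z^0$ of a point of $\mathcal B$ starts a positive orbit with $\varphi(z^{km})\ge(r_0-\gamma)^{km}\varphi(z^0)$. Since $|z^k|$ is at most a constant times $|u^k|$, the bound on the rate follows. The interior of the cone over $\mathcal B$ is the required open cone. ∎

**Theorem 4.1.** *Let $\mathcal P\subset(0,2)\times(0,\infty)$ be compact, let $(\alpha_0,\beta_0)\in\mathcal P$, and let $\gamma>0$ and $r_0$ satisfy (13). Define the window*

$$\mathcal W=\{(\alpha,\beta):\ |\alpha-\alpha_0|<\gamma,\ |\beta/\beta_0-1|<\gamma\}.$$

*There are a block $F$ and an open neighborhood $\mathcal O\subseteq\mathcal W$ of $(\alpha_0,\beta_0)$ with the following properties.*

(i) *For $(\alpha,\beta)\in\mathcal P$ and every $\gamma$-tail of $F$, either $|u^k|=O((1-\alpha+3\gamma)_+^k)$, or $(\alpha,\beta)\in\mathcal W$ and $|u^k|=O((r_0+\gamma)^k)$.*

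(ii) *For $(\alpha,\beta)\in\mathcal O$, every point of some nonempty open cone starts a positive orbit with $\limsup_k|u^k|^{1/k}\ge r_0-\gamma$.*

*Proof.* Apply Lemmas 4.3 and 4.4 to the set $\{(\alpha,\beta/\beta_0):(\alpha,\beta)\in\mathcal P\}$, choosing first $M$ and then $\tau$. Call the resulting block $F'=J\nabla L'$, and put

$$F(u)=D_{\beta_0}^{1/2}F'(D_{\beta_0}^{1/2}u).$$

This is a block, generated by $L'(D_{\beta_0}^{1/2}u)$. The substitution $u'=D_{\beta_0}^{1/2}u$, $z'=D_{\beta_0}^{-1/2}z$ identifies its tails and positive orbits at $(\alpha,\beta)$ with those of $F'$ at $(\alpha,\beta/\beta_0)$, up to a constant factor in $e_k$. ∎

## 5. Prescribing the rate globally

We now place finitely many of these blocks on the odd edges of the polygon.

**Theorem 5.1.** *Let $\mathcal P\subset(0,2)\times(0,\infty)$ be compact, let $\varepsilon>0$, and let $r:\mathcal P\to\mathbb R$ be continuous with*

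$$(1-\alpha)_+\le r(\alpha,\beta)\le1 . \tag{24}$$

*There is a convex function $f:\mathbb R^{12}\to\mathbb R$ with piecewise linear subdifferential such that problem (8) is admissible and nontrivial, has a compact KKT set, and satisfies*

$$|\rho(\alpha,\beta)-r(\alpha,\beta)|\le\varepsilon\qquad\text{for all }(\alpha,\beta)\in\mathcal P .$$

*More precisely, the following hold for each $(\alpha,\beta)\in\mathcal P$.*

(i) *Every initial point satisfies $\rho(\alpha,\beta;v^0)\le r(\alpha,\beta)+\varepsilon$.*

(ii) *All initial points in a nonempty relatively open subset of $\mathcal G$, which may depend on $(\alpha,\beta)$, satisfy $\rho(\alpha,\beta;v^0)\ge r(\alpha,\beta)-\varepsilon$.*

(iii) *If $r(\alpha,\beta)=0$ and $\alpha\ge1+\varepsilon$, then every run terminates finitely.*

*Proof.* By uniform continuity, choose $\gamma\in(0,\varepsilon/10)$ so small that, for every $(\alpha_0,\beta_0)\in\mathcal P$, we have $|r-r(\alpha_0,\beta_0)|<\varepsilon/4$ on $\mathcal P\cap\mathcal W$. Consider the compact set

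$$\mathcal P_1=\{(\alpha,\beta)\in\mathcal P:\ r(\alpha,\beta)\ge(1-\alpha)_++\varepsilon\}.$$

At each $(\alpha_0,\beta_0)\in\mathcal P_1$, the number $r_0=r(\alpha_0,\beta_0)-\varepsilon/2$ satisfies (13). Theorem 4.1 provides a block and a neighborhood $\mathcal O$. Finitely many of these neighborhoods cover $\mathcal P_1$.

Choose $\bar d$ such that $1/\bar d\le\beta\le\bar d$ on $\mathcal P$, and take $N\ge3$ large enough. Assign the selected blocks to distinct odd indices, and make all remaining indices separators. Define $f$ by (7). By Lemma 3.1, problem (8) is admissible and nontrivial, and its KKT set is compact.

Fix $(\alpha,\beta)\in\mathcal P$. By Lemma 3.2(i)–(ii) and Theorem 4.1(i), the rate of any run is at most the maximum of $(1-\alpha+3\gamma)_+$ and of the numbers $r_0+\gamma$ belonging to the selected windows that contain $(\alpha,\beta)$. Each of these numbers is at most $r(\alpha,\beta)+\varepsilon$. This proves (i).

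If $(\alpha,\beta)\in\mathcal P_1$, it lies in one of the selected neighborhoods. Theorem 4.1(ii) and Lemma 3.2(i), (iii) then give a nonempty relatively open set of initial points whose rates are at least

$$r_0-\gamma\ge r(\alpha,\beta)-\tfrac\varepsilon4-\tfrac\varepsilon2-\tfrac\varepsilon{10}>r(\alpha,\beta)-\varepsilon .$$

If $(\alpha,\beta)\notin\mathcal P_1$, then $(1-\alpha)_+>r(\alpha,\beta)-\varepsilon$, and Theorem 3.1 applies on $\mathcal G\setminus\Omega^*$. This proves (ii).

Finally, $r\ge3\varepsilon/4$ at every point of $\mathcal P$ that lies in a selected window. Under the hypotheses of (iii), no selected window contains $(\alpha,\beta)$, and $(1-\alpha+3\gamma)_+=0$. Hence $U^k=0$ for all large $k$, and the run terminates finitely. ∎

Theorems 3.1 and 5.1 together give a characterization.

**Corollary 5.1.** *A continuous function on a compact set $\mathcal P\subset(0,2)\times(0,\infty)$ is a uniform limit of rate functions of nontrivial admissible problems if and only if it satisfies (24).*

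**Remark 5.1.** Part (iii) of Theorem 5.1 cannot be obtained with a unique KKT point. Suppose that a nontrivial admissible problem has only one, and fix $\beta$. In the notation of Theorem 3.1, the variable $\sigma$ parametrizes $\mathcal G$ and ranges over the whole space. The residual $g$ is a continuous piecewise affine function of $\sigma$ that does not depend on $\alpha$. It is therefore positively homogeneous about $\sigma^*$ on a small ball, and this ball is invariant by (5) and (6).

Suppose that a run with factor $\alpha$ starts in the ball away from $\sigma^*$ and terminates finitely. Its last point $\sigma\ne\sigma^*$ satisfies $g(\sigma)=(\sigma-\sigma^*)/\alpha$. The run from this point with a factor $\alpha'<\alpha$ then has rate exactly $1-\alpha'/\alpha>0$. So finite termination from every initial point can occur for at most one value of $\alpha$.

## 6. Examples

The following instances of Theorem 5.1 concern the comparisons that were tested numerically in [4]. In each one we take $\varepsilon=10^{-3}$. In the first two,

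$$\mathcal P=\big(\{1\}\cup[1.01,1.99]\big)\times[10^{-6},10^6].$$

**Example 6.1 (over-relaxation helps).** Let $r=1$ for $\alpha=1$ and $r=0$ otherwise. On the resulting problem, the ADMM has $\rho\ge0.999$ for every penalty in $[10^{-6},10^6]$. For each of these penalties and each $\alpha\in[1.01,1.99]$, the GADMM terminates finitely from every initial point.

**Example 6.2 (over-relaxation hurts).** Let $r=0$ for $\alpha=1$ and $r=1$ otherwise. Now the ADMM has $\rho\le0.001$ for all these penalties. Every $\alpha\in[1.01,1.99]$ gives $\rho\ge0.999$, however $\beta$ is tuned in the same range.

**Example 6.3 (oscillation in the penalty).** Let $\mathcal P=[1,1.99]\times[1,1.01]$ and $r=\sin^2(100n\pi(\beta-1))$, where $n$ is a positive integer. For each $\alpha\in[1,1.99]$, the rate passes from at most $0.001$ to at least $0.999$ and back at least $n$ times while $\beta$ increases by one percent. The dimension does not depend on $n$.

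## 7. Conclusions

For nontrivial admissible problems and compact parameter sets, we have identified all continuous functions that are uniform limits of rate functions of the GADMM. They are exactly the functions between $(1-\alpha)_+$ and 1, and problems of one fixed size suffice to approximate them. The linear convergence theorems of [4] therefore cannot be supplemented, on their whole class, by monotonicity or convexity in $\alpha$, by unimodality in $\beta$, or by a modulus of continuity that depends only on the dimension.

The result concerns asymptotic rates, and it gives no bound on the length of the initial phase. Our examples have non-unique KKT points and are not LASSO problems. We have not determined which rate functions occur under either of those restrictions.
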